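# Dual representations with few martingales for multiple stopping problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the accuracy of the martingale dual for a multiple exercise option depends on the number of martingales it may use. For a swing option with $L$ rights, volume constraints and refraction periods, the exact representation of Bender, Schoenmakers and Zhang (2015) uses $L$ martingales for each state of the refraction clock. We allow only $m\ge2$ of them, traded with positions that may depend on the exercise history. Suppose that at most $v$ rights can be exercised per date, and that a later exercise never leads to an earlier end of refraction. In discrete time, for every filtration and every nonnegative integrable payoff, the duality gap is then at most an absolute constant times
$$\min\{\sqrt{vL/m},\ L/m\}$$
times the price of the single exercise option. For all $v\ge 2$, all constant refraction periods of at least two dates, and $m$ up to a fixed fraction of $L$, this rate is optimal in the worst case. We also treat concave Lipschitz functions of $d$ accumulated bounded payoffs. Under the same constraints, $d+2$ martingales per clock state leave a gap of order at most $d^{1/4}\sqrt{vL}$.

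## 1 Introduction

Upper price bounds for options with early exercise are usually obtained from the martingale duality of Rogers (2002) and Haugh and Kogan (2004), whose roots go back to Davis and Karatzas (1994). The holder is allowed to see the future and is charged a martingale penalty for it. One martingale makes this bound exact. From the seller's point of view, this martingale is the hedge.

For options with $L$ rights the dual object is larger. Meinshausen and Hambly (2004) represent the marginal value of each right by a martingale and a family of stopping times. Aleksandrov and Hambly (2010) and Bender (2011a) include volume constraints in this approach. Schoenmakers (2012) represents the price itself by $L$ martingales, and Bender (2011b) adds refraction periods.

The closest work to ours is Bender, Schoenmakers and Zhang (2015). They give a dual for arbitrary cashflows with one martingale for each exercise history, and they stress the need for much smaller families. For swing options with both volume constraints and refraction periods they reduce the family to the Doob decompositions of $L$ processes. The general information relaxation duals of Rogers (2007) and Brown, Smith and Sun (2010) likewise use the value process of every controlled state. The recent switching dual of Ye and Wong (2026) uses one martingale per regime. For current work on swing options with waiting constraints see Regragui, Vanmaele and Benth (2026).

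Convexity can remove the dependence on $L$. Without refraction the price is concave in the number of rights (Bardou, Bouthemy and Pagès, 2010). For exercise at a bounded rate, Bender and Dokuchaev (2017) obtain a dual in which a single martingale acts as Lagrange multiplier. The gradient penalties of Brown and Smith (2014) also rest on convexity. But concavity fails when volume constraints and refraction are combined. Take two dates which exclude each other, one offering a single unit at payoff 2 and the other three units at payoff 1. The prices for $L=1,2,3$ are $2,2,3$.

In this paper we find out what $m$ martingales per state of the refraction clock can achieve in this nonconvex situation. Let the volume per date be at most $v$, and let refraction periods end in the order in which they begin. Measured in units of the single exercise price, the gap for $m\ge2$ is at most of order
$$\min\{\sqrt{vL/m},\ L/m\},$$
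whatever the horizon and the filtration. We prove a matching lower bound for $v\ge2$, constant refraction periods of at least two dates, and $m\le L/1152$. In particular, an error of $\varepsilon$ single exercise prices per right requires only
$$m=O\big(1+\min\{1/\varepsilon,\ v/(\varepsilon^2L)\}\big).$$
This quantity does not grow with $L$. For fixed $v$ and $\varepsilon$ it eventually falls to an absolute constant.

The main construction follows an optimal policy and uses only the values of contracts which have nearly as many rights left as this policy has. It thus combines the reference policy of the marginal approach with the pure martingale approach. A related argument covers concave Lipschitz utilities of bounded accumulated payoffs, which in general lie outside the additive and multiplicative structure of Bender, Schoenmakers and Zhang (2015). Our results are representation theorems: they show which martingales are needed, and do not estimate the cost of computing them.

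Section 2 introduces penalties of finite order, states the main theorem and collects two basic tools. The upper bounds for swing options are proved in Section 3, and concave cashflows are treated in Section 4. Section 5 contains the example which gives the lower bound.

## 2 Multiple stopping and penalties of finite order

We work on the dates $0,\dots,T$ and put $\partial:=T+1$. Let $(\mathcal F_t)_{0\le t\le\partial}$ be a filtration with trivial $\mathcal F_0$, and write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$. A contract is given by

- a number $L\ge1$ of rights;
- a nonnegative, integrable, adapted payoff $Z$ with $Z_\partial=0$;
- an adapted volume constraint $v_t\in\{1,\dots,v\}$, where $v$ is a constant;
- stopping times $\rho^j\in\{j+1,\dots,\partial\}$, $0\le j\le T$, at which the refraction period of an exercise at $j$ ends.

We put $\rho^{-1}:=0$. The refraction times are called *ordered* if $\rho^0\le\dots\le\rho^T$. This holds for a constant refraction period, $\rho^j=(j+\delta)\wedge\partial$.

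A *schedule* $\mathbf n=(n_0,\dots,n_T)$ lists the number of rights used at each date. Let $\ell_t:=L-\sum_{r<t}n_r$, and let $j_t$ be the last exercise date before $t$, or $-1$ if there is none. Define
$$A_t(j):=\begin{cases}\{0\},&t<\rho^j,\\ \{0,\dots,v_t\},&t\ge\rho^j.\end{cases}$$
A schedule is *locally admissible* if $n_t\in A_t(j_t)$ for all $t$, and *admissible* if also $\ell_\partial\ge0$. A *policy* is an adapted schedule. With the cashflow $X(\mathbf n):=\sum_tn_tZ_t$, the price is
$$Y^{*L}_0:=\sup\{\mathbb E X(\mathbf n):\ \mathbf n\text{ an admissible policy}\}.$$

**Definition 1.** A *penalty of order $m$* is a random function of the form
$$\Pi(\mathbf n)=\sum_{t=0}^TH_t(n_0,\dots,n_t)\cdot\big(N^{j_{t+1}}_{t+1}-N^{j_{t+1}}_t\big),$$
where each $N^j$ is an $\mathbb R^m$-valued martingale and each $H_t(n_0,\dots,n_t)$ is bounded and $\mathcal F_t$-measurable. The *gap of order $m$* is
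$$\Delta_m:=\inf_\Pi\ \mathbb E\max_{\mathbf n\text{ admissible}}\big(X(\mathbf n)-\Pi(\mathbf n)\big)-Y_0^{*L},$$
where $\Pi$ runs over these penalties and the maximum is taken pathwise.

A penalty has mean zero under every policy, so $\Delta_m\ge0$. In financial terms, the seller holds $m$ hedging instruments and may adjust the positions to everything the holder has done so far. The instruments may depend on the refraction clock, but not on the number of rights left.

Our main result is as follows.

**Theorem 2 (Accuracy of the dual of order $m$).**

**(i)** *For every contract and every $m\ge1$,*
$$\Delta_m\le5\,\frac Lm\,Y_0^{*1}.$$

**(ii)** *If the refraction times are ordered and $m\ge2$, then*
$$\Delta_m\le170\,\sqrt{\frac{vL}m}\;Y_0^{*1}.$$

**(iii)** *There is an absolute constant $c>0$ with the following property. For all integers $v\ge2$, $\delta\ge2$ and $1\le m\le L/1152$ there is a contract on a finite probability space, with $L$ rights, $0\le Z\le1$, deterministic volume constraints bounded by $v$ and constant refraction period $\delta$, such that*
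$$\Delta_m\ge c\,\min\Big\{\sqrt{\frac{vL}m},\ \frac Lm\Big\}.$$

Since $Y_0^{*1}\le1$ in (iii), the bounds match up to absolute constants, which we have not tried to optimize. We make no claim of sharpness for $v=1$ or $\delta=1$.

The penalties constructed for (i) and (ii) bound the pathwise maximum almost surely, and their integrands do not depend on the market model except through one policy. In (i) they are fixed functions of $\ell_{t+1}$. In (ii) they are fixed functions of $\ell_{t+1}-x_{t+1}$, where $x$ counts the rights left under an optimal policy. The lower bound allows arbitrary integrands.

We need two preparations. Let $Y_t(\ell,j)$ be the value at time $t$ of $\ell\ge0$ rights when the last exercise took place at $j<t$. Here $\ell$ may exceed $L$. Let $\xi$ be the martingale part of the Snell envelope of $Z$, started at $\xi_0=Y_0^{*1}$. Then $\xi\ge Z\ge0$. We extend the value by
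$$Y_t(\ell,j):=\ell\,\xi_t,\qquad \ell<0.$$
At a given date $t$ we write $j[n]:=t$ if $n>0$ and $j[0]:=j$. The *regret* of exercising $n$ rights is
$$g_t(\ell,j,n):=Y_t(\ell,j)-nZ_t-\mathbb E_tY_{t+1}(\ell-n,j[n]).$$

**Proposition 3 (Dynamic program).** *Let $\ell\in\mathbb Z$ and $j,j'<t$.*

**(i)** *We have $0\le Y_t(\ell+1,j)-Y_t(\ell,j)\le\xi_t$.*

**(ii)** *For $t\le T$ we have $g_t(\ell,j,n)\ge0$ on $\{n\in A_t(j)\}$. Equality holds for some $\mathcal F_t$-measurable $n\in A_t(j)$ with $n\le\ell^+$.*

**(iii)** *If the refraction times are ordered, then $|Y_t(\ell,j)-Y_t(\ell,j')|\le v\,\xi_t$.*

*Proof.* For $\ell<0$ all three claims follow because $\xi$ is a martingale dominating $Z$. Let $\ell\ge0$.

(i) A policy for $\ell+1$ rights becomes one for $\ell$ rights if the last right is never used. The loss is $\mathbb E_tZ_\tau\le\xi_t$ for some stopping time $\tau\ge t$.

(ii) For $n\le\ell$ this is the Bellman equation. If $n>\ell$, then $\ell\in A_t(j)$ and
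$$nZ_t+(\ell-n)\xi_t\le\ell Z_t\le Y_t(\ell,j).$$

(iii) Take a policy which starts from $(\ell,j')$. It exercises at no more than one date $i\in[t,\rho^j)$, because $i>j$ implies $\rho^i\ge\rho^j$. Omitting this exercise gives a policy which is admissible from $(\ell,j)$, and costs at most $v\xi_t$. Now exchange $j$ and $j'$. ∎

Call a family of integrable, $\mathcal F_t$-measurable variables $U_t(\ell,j)$, with $0\le\ell\le L$ and $-1\le j<t$, a *majorant* if $U_\partial\ge0$ and
$$U_t(\ell,j)\ge nZ_t+\mathbb E_tU_{t+1}(\ell-n,j[n])\quad\text{on }\{n\in A_t(j)\},\qquad n\le\ell. \tag{1}$$
The passage from such supersolutions to penalties is standard; compare Desai, Farias and Moallemi (2012).

**Proposition 4 (Verification).** *Suppose a majorant has the form*
$$U_t(\ell,j)=\sum_{k=1}^m\varphi_k(\ell-x_t)\,y^k_t(j), \tag{2}$$
*where the $\varphi_k$ are deterministic, $x$ is bounded, predictable and integer valued, and the $y^k(j)$ are adapted and integrable. Then there is a penalty $\Pi$ of order $m$ with*
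$$\max_{\mathbf n\text{ admissible}}\big(X(\mathbf n)-\Pi(\mathbf n)\big)\le U_0(L,-1)\quad\text{almost surely}.$$

*Proof.* Let $N^j$ have the increments $y_{t+1}(j)-\mathbb E_ty_{t+1}(j)$ for $t\ge j$, and zero increments before. Take $H_t=\varphi(\ell_{t+1}-x_{t+1})$. The $t$th term of $\Pi$ is then
$$U_{t+1}(\ell_{t+1},j_{t+1})-\mathbb E_tU_{t+1}(\ell_{t+1},j_{t+1}).$$
Sum (1) along an admissible schedule and use $U_\partial\ge0$. ∎

**Remark 5.** The choice $U=Y$, with $x=0$ and the indicators of $1,\dots,L$ as $\varphi_k$, gives $\Delta_L=0$. This corresponds to the swing option dual of Bender, Schoenmakers and Zhang (2015).

For a constant refraction period $\delta$, all majorants below depend on $j$ only through the remaining waiting time $(\rho^j-t)^+\in\{0,\dots,\delta-1\}$. Their penalties are therefore integrals with respect to at most $\delta m$ scalar martingales altogether. For fixed $\delta$, Theorem 2 thus also gives the rate in terms of the total number of martingales.

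## 3 Additive cashflow with volume constraints and refraction periods

### 3.1 Dual bound based on trigonometric smoothing

Inequality (1) is preserved under averaging over shifts of $\ell$. This is the principle behind the smoothing of Bellman equations in Krylov (2000). We average with a discrete version of the classical Fejér–Korovkin kernel (Korovkin, 1960).

For a given period $P$, let $\mathcal T_r$ be the space of real trigonometric polynomials of degree at most $r$, viewed as functions on $\mathbb Z$. Its dimension is at most $2r+1$. Partial sums of an element of $\mathcal T_r$ belong to $\mathcal T_r$ up to a linear function.

**Proposition 6.** *Let $\Lambda\ge1$ and $r\ge0$ be integers and $P=2\Lambda+1$. There is a probability $p$ on $\{-\Lambda,\dots,\Lambda\}$ which agrees on this set with an element of $\mathcal T_r$ and satisfies*
$$\mu:=\sum_z|z|\,p(z)\le\frac{\pi P}{4(r+2)}.$$

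*Proof.* If $P\le r+1$, take the unit mass at zero. Otherwise put $a_h=\sin(h\pi/(r+2))$ and
$$p(z)=\frac{\big|\sum_{h=1}^{r+1}a_he^{2\pi\mathrm ihz/P}\big|^2}{P\sum_{h=1}^{r+1}a_h^2}.$$
Orthogonality shows that $p$ is a probability. Together with $a_{h-1}+a_{h+1}=2a_h\cos(\pi/(r+2))$ it also gives
$$\sum_zp(z)\cos\frac{2\pi z}P=\frac{\sum_ha_ha_{h+1}}{\sum_ha_h^2}=\cos\frac\pi{r+2}.$$
Hence $\sum_zp(z)\sin^2(\pi z/P)=\sin^2(\pi/(2r+4))$. Now use $|z|\le\frac P2|\sin(\pi z/P)|$ and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2-(i).* For $m\le2$ the majorant $\ell\xi_t$ suffices. Let $m\ge3$ and put
$$\widetilde Y_t(\ell,j):=Y_t(\ell\wedge L,j)+(\ell-L)^+\xi_t,\qquad\ell\in\mathbb Z.$$
We claim that $\widetilde Y$ satisfies the inequality in (1) for all $\ell\in\mathbb Z$ and $n\in A_t(j)$. For $\ell\le L$ this is Proposition 3-(ii). For $\ell>L$ let $n':=(n-\ell+L)^+$. As $Z\le\xi$,
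$$nZ_t+\mathbb E_t\widetilde Y_{t+1}(\ell-n,j[n])\le n'Z_t+\mathbb E_tY_{t+1}(L-n',j[n])+(\ell-L)\xi_t.$$
Replacing $j[n]$ by $j[n']$ cannot decrease the right side. Indeed, they differ only if $n'=0<n$, and then the refraction period of $j$ is already over. Proposition 3-(ii) now gives the claim.

Take $p$ from Proposition 6 with $\Lambda=L$ and $r=\lfloor(m-3)/2\rfloor$, and set
$$U_t(\ell,j):=\sum_zp(z)\big(\widetilde Y_t(\ell+z,j)+z^-\xi_t\big).$$
This is a majorant, and $U_0(L,-1)\le Y_0^{*L}+\mu\xi_0$.

The centred second difference $\nabla^2\widetilde Y_t(\cdot,j)$ vanishes outside $\{0,\dots,L\}$. For $0\le\ell\le L$ we therefore have
$$\nabla^2U_t(\ell,j)=\sum_{y=0}^Lp(y-\ell)\,\nabla^2\widetilde Y_t(y,j),$$
which agrees with an element of $\mathcal T_r$. Thus, on $\{0,\dots,L\}$, the function $U_t(\cdot,j)$ lies in $\mathcal T_r+\operatorname{span}\{\ell,\ell^2\}$. This space has dimension at most $2r+3\le m$, so Proposition 4 applies with $x=0$. Finally, $r+2\ge m/2$ yields $\mu\le\pi(2L+1)/(2m)\le5L/m$. ∎

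### 3.2 Dual bound based on a shadow price

For the rest of Section 3 the refraction times are ordered. We compare the holder, who is in state $(\ell,j)$, with a reference holder in state $(x,i)$.

For a finitely supported signed measure $K$ on $\mathbb Z$ write $K[f]:=\sum_yK(y)f(y)$ and $\|K\|:=\sum_y|K(y)|$. Let $\sigma K$ be the shifted measure, $(\sigma K)[f]=K[f(\cdot+1)]$, and let $\mathbf e_y$ be the unit mass at $y$.

A *scheme with defect $\eta$* is a family $(K_D,J_D)_{D\in\mathbb Z}$ of such measures in which each $K_D$ is a probability, each $J_D$ has total mass zero, and
$$R_D:=K_{D+1}-\sigma K_D=J_D-J_{D+1},\qquad\|R_D\|\le\eta. \tag{3}$$
Given a scheme, define for $\ell,x\in\mathbb Z$
$$V_t(\ell,j\,|\,x,i):=K_{\ell-x}\big[Y_t(x+\cdot,j)\big]+J_{\ell-x}\big[Y_t(x+\cdot,i)\big]+2v\eta\,(\ell+x)\,\xi_t.$$
One may think of a portfolio of contracts. Those in $K$ copy the holder's decisions, and those in $J$ copy the reference holder's. By (3), rebalancing only transfers contracts between the two groups. The last term pays for the mismatch of their refraction clocks.

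**Proposition 7 (Comparison).** *For $\ell,x\in\mathbb Z$ and $0\le\nu\le v$ we have, on $\{n\in A_t(j)\}$,*
$$V_t(\ell,j\,|\,x,i)\ge nZ_t+\mathbb E_tV_{t+1}(\ell-n,j[n]\,|\,x-\nu,i[\nu])+J_{\ell-x}\big[g_t(x+\cdot,i,\nu)\big].$$

*Proof.* Put $D:=\ell-x$, $e:=\nu-n$ and $f(y,\cdot):=Y_{t+1}(x-\nu+y,\cdot)$. For integers $h$ between $0$ and $e$ let
$$a_h:=K_{D+h}\big[f(\cdot+e-h,j[n])\big]+J_{D+h}\big[f(\cdot,i[\nu])\big].$$
Apply Proposition 3-(ii) to the $K$-term of $V_t$, and the definition of the regret to its $J$-term. Since $J_D$ has mass zero, we get
$$V_t(\ell,j\,|\,x,i)\ge nZ_t+\mathbb E_ta_0+J_D\big[g_t(x+\cdot,i,\nu)\big]+2v\eta(\ell+x)\xi_t.$$
On the other hand,
$$V_{t+1}(\ell-n,j[n]\,|\,x-\nu,i[\nu])=a_e+2v\eta(\ell+x-n-\nu)\xi_{t+1}.$$
By (3),
$$a_{h+1}-a_h=R_{D+h}\big[f(\cdot+e-h-1,j[n])-f(\cdot,i[\nu])\big].$$
If $h$ and $h+1$ lie between $0$ and $e$, then $|e-h-1|\le v$. Proposition 3-(i) and (iii) then bound the integrand by $2v\xi_{t+1}$. Hence $|a_e-a_0|\le2v\eta(n+\nu)\xi_{t+1}$, and the assertion follows. ∎

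The error is charged per exercised right rather than per date. This is why the horizon does not enter our bounds. As a first application, we show that the martingale multiplier of Bender and Dokuchaev (2017) survives the loss of convexity up to an error of order $\sqrt{vL}$.

**Theorem 8 (Shadow price).** *Let the refraction times be ordered. There is a nonnegative martingale $M$ such that*
$$Y_0^{*L}\le LM_0+\sup_{\mathbf n}\mathbb E\sum_tn_t(Z_t-M_t)\le Y_0^{*L}+7\sqrt{vL}\;Y_0^{*1},$$
*where the supremum runs over all locally admissible policies. Moreover, $\Delta_2\le7\sqrt{vL}\;Y_0^{*1}$.*

*Proof.* The first inequality holds for every nonnegative martingale, because admissible policies satisfy $\mathbb E\sum_tn_tM_t=\mathbb E[M_T\sum_tn_t]\le LM_0$.

For an integer $W\ge1$ let $K_D$ be uniform on $\{0,\dots,W-1\}$, and let $J_D:=\frac DW(\mathbf e_W-\mathbf e_0)$. This is a scheme with defect $2/W$.

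We construct a randomized reference policy, using auxiliary uniform variables independent of $\mathcal F_\partial$. Start from $(x_0,i_0)=(L-W,-1)$. In state $(x_t,i_t)$ let $\nu'$ and $\nu''$ be the actions of zero regret which Proposition 3-(ii) provides for $x_t$ and $x_t+W$ rights, respectively. The quantity
$$g_t(x_t+W,i_t,\nu)-g_t(x_t,i_t,\nu) \tag{4}$$
is nonnegative for $\nu=\nu'$ and nonpositive for $\nu=\nu''$. Draw $\nu\in\{\nu',\nu''\}$ so that (4) has conditional mean zero, and put $(x_{t+1},i_{t+1})=(x_t-\nu,i_t[\nu])$. Then $x_t\ge-W$ throughout, and
$$S_t:=Y_t(x_t+W,i_t)-Y_t(x_t,i_t)\in[0,W\xi_t]$$
is a martingale in the enlarged filtration. The last term in Proposition 7 is a multiple of (4) and has conditional mean zero as well. Consequently
$$U_t(\ell,j):=\mathbb E_tV_t(\ell,j\,|\,x_t,i_t)+4v\xi_t$$
satisfies the inequality in (1) for all $\ell\in\mathbb Z$ and $n\in A_t(j)$. It has the form $a_t(j)+\ell M_t$ with the nonnegative martingale
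$$M_t:=(\mathbb E_tS_t+4v\xi_t)/W.$$

We check that $a_\partial\ge0$. For $x\ge0$ we have $V_\partial(0,j\,|\,x,i)\ge0$. For $x=-k$ with $1\le k\le W$,
$$V_\partial(0,j\,|\,x,i)=\Big(-\frac{k(k+1)}{2W}+\frac{k^2}W-\frac{4vk}W\Big)\xi_\partial\ge-4v\xi_\partial.$$
Thus $U$ is a majorant of the form (2) with $m=2$. The inequality for $\ell=0$ reads
$$a_t(j)\ge n(Z_t-M_t)+\mathbb E_ta_{t+1}(j[n]),$$
so $a_0(-1)$ dominates the supremum in the theorem. Finally,
$$a_0(-1)+LM_0=U_0(L,-1)\le Y_0^{*L}+\Big(W+\frac{8vL}W\Big)\xi_0.$$
Choose $W=\lceil\sqrt{8vL}\,\rceil$. ∎

### 3.3 Dual bound based on an optimal policy

The last proof loses $W$ by averaging over $W$ contracts, and a multiple of $vL/W$ by rebalancing. We now reduce the first loss to a multiple of $W/m$ without changing the order of the second. The reference policy will be optimal. The regret term in Proposition 7 then has the right sign if $J_D$ is nonnegative away from zero.

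**Proposition 9.** *Let $W\ge1$ and $r\ge0$ be integers, and take $p$ and $\mu$ from Proposition 6 with $\Lambda=4W$. There is a scheme with defect $4/W$, supported in $\{-W,\dots,W\}$, with the following properties, where $G_D:=K_D+J_D$.*

**(i)** *$J_D(y)\ge0$ for all $D$ and all $y\ne0$.*

**(ii)** *$G_0[\,|y|\,]\le4\mu$.*

**(iii)** *If $x\ge0$ and $D\ge-x$ are integers, then $G_D[\min(x+y,0)]\ge-G_0[y^-]-\mu$.*

**(iv)** *The functions $1$, $D$, $K_D(y)$ and $J_D(y)$ of the variable $D$, for all $y$, span a space of dimension at most $4r+8$.*

*Proof.* Let $\langle D\rangle$ be the point of $[-W,W]$ nearest to $D$. For $|k|\le W$ let $B(k):=\{0,\dots,k-1\}$ if $k\ge0$, and $B(k):=\{k,\dots,-1\}$ if $k<0$. Define
$$K^0_D:=\Big(1-\frac{|\langle D\rangle|}W\Big)\mathbf e_{\langle D\rangle}+\frac1W\sum_{y\in B(\langle D\rangle)}\mathbf e_y.$$
This is a probability on $\{-W,\dots,W-1\}$, and direct subtraction gives
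$$R^0_D:=K^0_{D+1}-\sigma K^0_D=\frac1W\begin{cases}\mathbf e_0-\mathbf e_{\langle D+1\rangle},&D\ge0,\\ \mathbf e_{\langle D+1\rangle}-\mathbf e_0,&D<0.\end{cases} \tag{5}$$
To lower the dimension we smooth this family near the origin. Put
$$K^1_D:=\sum_zp(z)K^0_{D-z},\qquad\theta_D:=\min\{1,(3-|D|/W)^+\},$$
$$K_D:=\theta_DK^1_D+(1-\theta_D)K^0_D.$$
Then
$$R_D=\theta_{D+1}\sum_zp(z)R^0_{D-z}+(1-\theta_{D+1})R^0_D+(\theta_{D+1}-\theta_D)\,\sigma(K^1_D-K^0_D), \tag{6}$$
so $\|R_D\|\le4/W$.

Away from zero we would like $R_D$ to be nonpositive for $D\ge0$ and nonnegative for $D<0$, as in (5). We collect the violations in
$$\beta(y):=\sum_{D\ge0}R_D(y)^++\sum_{D<0}R_D(y)^-,\qquad y\ne0,$$
and estimate $\sum_y\beta(y)$ term by term in (6). By (5), the first term contributes at most
$$\frac1W\Big(\sum_{D\ge0}p\{z>D\}+\sum_{D<0}p\{z\le D\}\Big)=\frac\mu W.$$
The second term contributes nothing. The third occurs only for $W$ values $D\ge2W$ and $W$ values $D<-2W$. For these, $K^0_{D-z}=K^0_D$ unless $z>W$ or $z<-W$, respectively. Its contribution is therefore at most $2p\{|z|>W\}\le2\mu/W$. Altogether,
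$$\sum_y\beta(y)\le3\mu/W. \tag{7}$$

Set $J_0:=\sum_{y\ne0}\beta(y)(\mathbf e_y-\mathbf e_0)$, and define the other $J_D$ by (3). Then (i) holds by the definition of $\beta$.

For (ii), note that $K^0_{-z}$ is supported in $[-|z|,|z|]$, so $K_0[\,|y|\,]\le\mu$. By (7), $J_0[\,|y|\,]\le3\mu$.

For (iii), let $\psi(y):=\min(x+y,0)$. From (3) we get $G_{D+1}-G_D=\sigma K_D-K_D$, hence
$$G_{D+1}[\psi]-G_D[\psi]=K_D\{y<-x\}\ge0.$$
The measure $K^0_{D'}$ charges $\{y<-x\}$ only if $D'<-x$. For $D\ge-x$ this gives $K_D\{y<-x\}\le p\{z>D+x\}$. Summing, we obtain $G_D[\psi]\ge G_0[\psi]-\mu$ for all $D\ge-x$. Moreover, $G_0[\psi]\ge-G_0[y^-]$, since $\psi(y)\ge-y^-$, $\psi(0)=0$, and $G_0$ is nonnegative away from zero.

It remains to prove (iv). For $|D|\le3W$,
$$K^1_D=\sum_{|k|<W}p(D-k)K^0_k+p\{z\le D-W\}K^0_W+p\{z\ge D+W\}K^0_{-W}.$$
The points $D-k$ and $D\pm W$ lie in $[-4W,4W]$. So all coefficients agree on this range with elements of $\mathcal T_r+\operatorname{span}\{D\}$. Outside this range $\theta$ vanishes. Where $\theta_D<1$, the measure $K^0_D$ takes only two values. The functions $D\mapsto K_D(y)$ thus span a space $\mathcal V$ of dimension at most $(2r+2)+2$. It contains the constants, because $\sum_yK_D(y)=1$.

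Let $\mathcal V'$ be the space of functions whose first difference lies in $\mathcal V$. It has dimension at most $2r+5$ and contains $1$, $D$ and all $D\mapsto G_D(y)$. Hence $\mathcal V+\mathcal V'$ contains every function listed in (iv). Both spaces contain the constants, so the sum has dimension at most $4r+8$. ∎

*Proof of Theorem 2-(ii).* For $2\le m\le7$ the bound follows from Theorem 8. Let $m\ge8$, $q:=\lfloor m/4\rfloor$ and $r:=q-2$. Let $(x_t,i_t)$ be the state of the optimal policy which starts from $(L,-1)$ and always takes the action of zero regret from Proposition 3-(ii). With the scheme of Proposition 9, define
$$U_t(\ell,j):=V_t(\ell,j\,|\,x_t,i_t)+\big(G_0[y^-]+\mu\big)\xi_t.$$
For the action $\nu$ of the optimal policy, the regret $g_t(x_t+y,i_t,\nu)$ is nonnegative for all $y$ and vanishes at $y=0$. By Proposition 9-(i), the last term in Proposition 7 is nonnegative, and so (1) holds.

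We have $Y_\partial(x+y,\cdot)=\min(x+y,0)\xi_\partial$ and $x_\partial\ge0$. Proposition 9-(iii) therefore gives $U_\partial(\ell,j)\ge0$ for $\ell\ge0$. By Proposition 9-(iv), $U$ has the form (2) with at most $4r+8\le m$ functions.

At time zero both holders are in the same state. Propositions 3-(i) and 9-(ii) yield
$$U_0(L,-1)-Y_0^{*L}\le\Big(G_0[y^+]+G_0[y^-]+\mu+\frac{16vL}W\Big)\xi_0\le\Big(5\mu+\frac{16vL}W\Big)\xi_0.$$
Here $5\mu\le5\pi(8W+1)/(4q)\le36W/q$. Take $W=\lceil\frac12\sqrt{vLq}\,\rceil\le\sqrt{vLq}$. The last bracket is then at most $68\sqrt{vL/q}$. Since $q\ge m/6$, Proposition 4 completes the proof. ∎

**Remark 10.** The functions $\varphi_k$ depend only on $L$, $v$ and $m$. The processes $y^k$ involve only $\xi$ and the values of contracts within $W$ rights of the optimal policy. If the policy and these processes are replaced by approximations, the resulting penalty still gives a valid upper bound. Its pathwise maximum can be computed by backward recursion in $(t,\ell,j)$. We do not know whether the rate $\sqrt{vL/m}$ can be reached for all $m$ without a reference policy, that is, with $x=0$ in (2).

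## 4 Cashflow with concave structure

We now replace the additive cashflow by
$$X(\mathbf n)=\Phi\Big(\sum_tn_tC_t\Big).$$
Here $C$ is adapted with values in the Euclidean unit ball of $\mathbb R^d$. The function $\Phi:\mathbb R^d\to\mathbb R$ is concave and 1-Lipschitz. It may be random, provided it is $\mathcal F_T$-measurable and $\Phi(0)$ is integrable. The price and the gaps are defined as before.

The case $d=1$ covers concave Lipschitz utilities of the total payoff. For such cashflows the general exact dual of Bender, Schoenmakers and Zhang (2015) is indexed by all exercise histories.

**Theorem 11 (Concave cashflows).** *If the refraction times are ordered, then for the above cashflow*
$$\Delta_{d+2}\le12\,d^{1/4}\sqrt{vL}.$$

For fixed $d$, bounded order and $2\le v\le L$, the rate $\sqrt{vL}$ is optimal by Theorem 2-(iii).

*Proof.* We use the state $z=(z',\ell)\in\mathbb R^d\times\mathbb R$, which starts at $z_0=(0,L)$ and moves by $n_tc_t$ with $c_t:=(C_t,-1)$. Put $\Psi(z',\ell):=\Phi(z')-\ell^-$. Let $\mathcal Y_t(z,j)$ be the value of maximizing the expected terminal value of $\Psi$ over locally admissible policies.

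Omitting the rights in excess of $L$ changes $\Phi$ by at most their number. Hence $\mathcal Y_0(z_0,-1)=Y_0^{*L}$. We choose versions of $\mathcal Y_t$ which are $\sqrt2$-Lipschitz in $z$. The argument of Proposition 3-(iii) gives $|\mathcal Y_t(z,j)-\mathcal Y_t(z,j')|\le2v$.

Let $\overline{\mathcal Y}_t$ be the convolution of $\mathcal Y_t$ with the centred Gaussian law of covariance $W^2I$, where $W>0$. The Bellman inequality is preserved. Moreover, for every unit vector $u$,
$$|\overline{\mathcal Y}_t-\mathcal Y_t|\le2W\sqrt d,\qquad\big|\nabla_u\overline{\mathcal Y}_t(z,j)-\nabla_u\overline{\mathcal Y}_t(z,j')\big|\le\frac{2v}W,\qquad\big|\nabla_u^2\overline{\mathcal Y}_t\big|\le\frac{\sqrt2}W. \tag{8}$$
The last two bounds follow by placing one derivative on the Gaussian density.

Consider a finite mixture $\pi$ of locally admissible policies $\mathbf n^q$ with weights $\pi_q$. Put
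$$\bar n_t:=\sum_q\pi_qn_t^q,\qquad z^\pi_t:=z_0+\sum_{r<t}\bar n_rc_r,\qquad F_t:=\sum_q\pi_q\overline{\mathcal Y}_t(z^\pi_t,j^q_t).$$
The deviations $e^q:=n^q_t-\bar n_t$ satisfy
$$\sum_q\pi_qe^q=0,\qquad\sum_q\pi_q|e^q|\le2\bar n_t,\qquad\sum_q\pi_q(e^q)^2\le v\bar n_t.$$
The Bellman inequality gives
$$F_t\ge\mathbb E_t\sum_q\pi_q\overline{\mathcal Y}_{t+1}\big(z^\pi_{t+1}+e^qc_t,\ j^q_{t+1}\big).$$
Expand around $z^\pi_{t+1}$. Since the deviations have mean zero, we may subtract a common gradient in the first order term. By (8), this term is at most $4\sqrt2\,v\bar n_t/W$ in absolute value, and the remainder is at most $\sqrt2\,v\bar n_t/W$. Hence
$$F_t\ge\mathbb E_tF_{t+1}-\gamma\bar n_t,\qquad\gamma:=8v/W.$$
Let $\Psi_\gamma(z',\ell):=\Psi(z',\ell)+\gamma\ell$. Summing over $t$ and choosing $W=\sqrt{2vL}\,d^{-1/4}$, we obtain
$$\mathbb E\Psi_\gamma(z^\pi_\partial)\le Y_0^{*L}+4W\sqrt d+\gamma L\le Y_0^{*L}+12\,d^{1/4}\sqrt{vL}. \tag{9}$$

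We now dualize. Let $\Psi^*(\lambda):=\sup_z(\Psi_\gamma(z)-\lambda\cdot z)$, so that $\Psi^*\ge\Phi(0)$. For $\mathcal F_T$-measurable $\lambda$ put
$$\mathcal L(\lambda,\pi):=\mathbb E\big[\Psi^*(\lambda)+\lambda\cdot z^\pi_\partial\big].$$
For fixed $\pi$ the minimum over $\lambda$ is the left side of (9). It is attained at a measurable supergradient of $\Psi_\gamma$ at $z^\pi_\partial$.

The $z^\pi_\partial$ are uniformly bounded. So, for some constant $b$, all these minimizers lie in
$$\{\lambda:\ |\lambda|\le\sqrt2+\gamma,\ \ \mathbb E\Psi^*(\lambda)\le b\}.$$
The functional $\mathbb E\Psi^*$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2$. The displayed set is therefore convex and weakly compact. The minimax theorem of Fan (1953) permits the exchange of minimum and supremum for a real function which is convex and lower semicontinuous in a variable from a compact convex set, and concave in the other variable. Thus there is one $\lambda$ for which $\sup_\pi\mathcal L(\lambda,\pi)$ is at most the right side of (9).

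Put $M_t:=\mathbb E_t\lambda$. Let $a_t(j)$ be the value, over locally admissible policies, of the additive payoff $\sum_{r\ge t}n_rM_r\cdot c_r+\Psi^*(\lambda)$. Then $U_t(z,j):=a_t(j)+M_t\cdot z$ satisfies
$$U_t(z,j)\ge\mathbb E_tU_{t+1}(z+nc_t,j[n])\quad\text{on }\{n\in A_t(j)\}.$$
Also $U_\partial(z,j)\ge\Psi_\gamma(z)\ge\Phi(z')$ for $\ell\ge0$, and $U_0(z_0,-1)=\sup_\pi\mathcal L(\lambda,\pi)$. Summation as in Proposition 4 yields the required penalty. Its integrand is $(1,z_{t+1})$, so it has order $d+2$. ∎

## 5 A worst case example

This section proves Theorem 2-(iii). In each of several rounds the holder must choose among many inventory levels before learning which of them are favourable. A penalty of low order cannot neutralize advance knowledge of these outcomes. The following estimate, based on the classical counting of sign patterns, makes this precise.

**Proposition 12.** *Let $s=64(m+1)$ and let $\epsilon$ be uniform on $\{-1,1\}^s$. Let $\chi$ be a random vector with mean zero which takes values in a fixed subspace of $\mathbb R^s$ of dimension at most $m$. Then*
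$$\mathbb E\max_i(\epsilon_i-\chi_i)\ge\tfrac18.$$

*Proof.* Let $b$ be the average of the coordinates of $\epsilon-\chi$, so that $\mathbb Eb=0$. The vector $\chi':=\chi+b\mathbf 1$ lies in a fixed subspace $E$ of dimension $m+1$. The coordinates of $\epsilon-\chi'$ sum to zero. With $\operatorname{sgn}0:=1$, it follows that
$$\max_i(\epsilon_i-\chi_i)-b\ \ge\ \frac{\|\epsilon-\chi'\|_1}{2s}\ \ge\ \frac{s-\epsilon\cdot\operatorname{sgn}\chi'}{4s}.$$
The sign vectors of elements of $E$ form a class of VC dimension at most $m+1$ (Dudley, 1978). By Sauer (1972), there are at most $(64\mathrm e)^{m+1}$ of them. The expected maximum of $k$ sums of $s$ independent signs is at most $\sqrt{2s\log k}$, whatever the dependence between the sums. Hence
$$\mathbb E[\epsilon\cdot\operatorname{sgn}\chi']\le\sqrt{2s(m+1)\log(64\mathrm e)}\le s/2.\qquad∎$$

### 5.1 The contract

Let $s=64(m+1)$ and choose the positive integers
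$$u:=\min\Big\{\Big\lfloor\frac v2\Big\rfloor,\Big\lfloor\frac L{1152m}\Big\rfloor\Big\},\qquad K:=\Big\lfloor\sqrt{\frac L{1152um}}\Big\rfloor. \tag{10}$$
Put
$$\alpha:=u/4,\qquad a:=4Ks,\qquad w:=4Ku,\qquad Q:=2sw+1.$$
Then $ua=sw$ and $KQ\le9K^2us\le L$.

There are $K$ rounds, followed by $L$ *final dates*. Each round consists of $sw$ *adjustment dates* and then $2a$ *menu dates*. Consecutive menu dates of the same round are $\delta-1$ apart. All other consecutive listed dates are $\delta$ apart. Since $\delta\ge2$, refraction forbids among the listed dates exactly the use of two neighbouring menu dates. Unlisted dates have payoff zero. All dates except menu dates have volume constraint one.

The randomness consists of independent uniform vectors $\epsilon^1,\dots,\epsilon^K\in\{-1,1\}^s$ and an independent uniform $\kappa\in\{1,\dots,K\}$. The vector $\epsilon^k$ is revealed in the step after the last adjustment date $t_k$ of round $k$. Whether $\kappa=k$ is revealed in the step after the last menu date of that round. No other information arrives.

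Rounds $k>\kappa$ pay nothing. The first $L-\kappa Q$ final dates pay 1, and the others pay 0. In a round $k\le\kappa$, the adjustment dates pay $\frac12$. For the menu of such a round define, for $0\le h\le a$,
$$\lambda_h:=\begin{cases}\alpha(1-\epsilon^k_i)/2,&h=4Ki\text{ with }1\le i\le s,\\ \alpha,&\text{otherwise.}\end{cases}$$
For $1\le h\le a$, the menu dates have the following volume constraints and weights.

| menu date | volume | weight |
|---|---|---|
| $2h-1$ | $2u$ | $\alpha+\lambda_{h-1}$ |
| $2h$ | $u$ | $\alpha+\lambda_h$ |

The payoff at a menu date is $\frac12+\text{weight}/\text{volume}$, which lies in $[\frac58,1]$.

### 5.2 An upper bound for the price

The *surplus* of round $k\le\kappa$ is the sum of $n_t(Z_t-\frac12)$ over its menu dates. Put
$$B_k:=a\alpha+\sum_{h=0}^a\lambda_h,\qquad S_k:=\{(s+i)w:\ \epsilon^k_i=1\}.$$
We claim that a schedule which uses $q$ rights in this menu satisfies
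$$\text{surplus}\le B_k-\min\big\{\alpha,\tfrac18\operatorname{dist}(q,S_k)\big\}, \tag{11}$$
where the distance to the empty set is infinite.

Each $\lambda_h$ occurs only at the neighbouring dates $2h$ and $2h+1$, so it is collected at most once. If fewer than $a$ dates are used, the surplus is therefore at most $B_k-\alpha$. Otherwise the set of used dates is
$$I_h:=\{1,3,\dots,2h-1\}\cup\{2h+2,2h+4,\dots,2a\}$$
for some $0\le h\le a$. Full exercise on $I_h$ uses $u(a+h)$ rights and has surplus $B_k-\lambda_h$. Each omitted right costs at least $\frac18$. Either $\lambda_h=\alpha$ or $u(a+h)\in S_k$, and (11) follows.

Now fix an admissible policy. We may assume that it never exercises at payoff zero. Let $r_k$ be the number of rights left after round $k$, and put $d_k:=r_k-(L-kQ)$. The final dates pay at most $\min(r_\kappa,L-\kappa Q)$. Hence
$$X\le L-\frac{\kappa Q}2+\sum_{k\le\kappa}\text{surplus}_k-\frac{|d_\kappa|}2. \tag{12}$$
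The variable $d_k$ is fixed before it is revealed whether $\kappa=k$. On $\{\kappa\ge k\}$ the conditional probability of this event is at least $1/K$. Therefore
$$\mathbb E|d_\kappa|\ge\frac1K\,\mathbb E\sum_{k\le\kappa}|d_k|.$$

Let $q_k$ be the number of rights used in the menu of round $k$. Then $y_k:=d_k+q_k$ is fixed before $\epsilon^k$ is revealed. By the triangle inequality,
$$\min\Big\{\alpha,\frac{\operatorname{dist}(q_k,S_k)}8\Big\}+\frac{|d_k|}{2K}\ \ge\ \min\Big\{\alpha,\frac{\operatorname{dist}(y_k,S_k)}{8K}\Big\}.$$
Choose a point $(s+i)w$, $1\le i\le s$, nearest to $y_k$. With conditional probability $\frac12$ it does not belong to $S_k$. In that case $\operatorname{dist}(y_k,S_k)\ge w/2=8K\alpha$, and the right side equals $\alpha$. Combining this with (11) and (12), we obtain
$$Y_0^{*L}\le\Gamma:=\mathbb E\Big[L-\frac{\kappa Q}2+\sum_{k\le\kappa}\Big(B_k-\frac\alpha2\Big)\Big]. \tag{13}$$

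### 5.3 A lower bound for the dual

*Proof of Theorem 2-(iii).* Fix a penalty $\Pi$ of order $m$. We construct an admissible schedule which is not adapted.

In each round $k\le\kappa$ it selects an index $i=i_k\in\{1,\dots,s\}$. It exercises at the last $(s-i)w+1$ adjustment dates, and then fully on $I_{4Ki}$. This uses exactly $Q$ rights. After round $\kappa$ it waits, and spends the remaining $L-\kappa Q$ rights at payoff 1. Thus
$$X=L-\frac{\kappa Q}2+\sum_{k\le\kappa}\Big(B_k-\frac\alpha2+\frac\alpha2\,\epsilon^k_{i_k}\Big). \tag{14}$$

The indices are selected successively. Every choice of $i$ exercises at $t_k$. So the term of $\Pi$ for $t=t_k$ has the form
$$\chi^k_i=H(i)\cdot\big(N^{t_k}_{t_k+1}-N^{t_k}_{t_k}\big),$$
where $H(i)\in\mathbb R^m$ is the integrand for the history which results from $i_1,\dots,i_{k-1},i$. Let $i_k$ be the smallest maximizer of $\frac\alpha2\epsilon^k_i-\chi^k_i$. By induction, $H(i)$ is $\mathcal F_{t_k}$-measurable and $i_k$ is $\mathcal F_{t_k+1}$-measurable.

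On each atom of $\mathcal F_{t_k}$ in $\{\kappa\ge k\}$, the vector $\chi^k$ has mean zero and lies in a fixed subspace of dimension at most $m$. Proposition 12 yields
$$\mathbb E_{t_k}\Big[\frac\alpha2\epsilon^k_{i_k}-\chi^k_{i_k}\Big]\ge\frac\alpha{16}\quad\text{on }\{\kappa\ge k\}. \tag{15}$$

All other terms of $\Pi$ have mean zero. Between the first and the last adjustment date of a round no information arrives, so all martingale increments vanish there. At every remaining date $t$, including those of rounds $k>\kappa$, the history $(n_0,\dots,n_t)$ is $\mathcal F_t$-measurable.

By (13), (14) and (15),
$$\mathbb E\max_{\mathbf n\text{ admissible}}\big(X(\mathbf n)-\Pi(\mathbf n)\big)\ge\Gamma+\frac\alpha{16}\,\mathbb E\kappa\ge Y_0^{*L}+\frac{uK}{128}.$$
Finally, (10) gives
$$uK\ge\frac12\sqrt{\frac{uL}{1152m}},\qquad u\ge\min\Big\{\frac v3,\frac L{2304m}\Big\},$$
which proves the assertion. ∎
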